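# A Generalization Bound for Implicit Networks from the Complexity of One Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit network applies a contractive operator infinitely many times. We ask how much statistical complexity this adds to a single application. For an arbitrary family of $\kappa$-contractions, with no parameterization assumed, we show that the Rademacher complexity of the networks on $N$ samples is at most $C\log(eN)/(1-\kappa)$ times the Gaussian complexity of one layer. This factor is optimal jointly in $N$ and $\kappa$. If one layer has metric entropy $pr^{-\alpha}$ at scale $r$, with $0<\alpha<2$, the worst-case generalization error has order $(1-\kappa)^{-(2+\alpha)/4}\sqrt{p/N}$. For operators that are gradient steps, the sharp exponent drops to $(2+3\alpha)/8$. Our upper bounds use an exponential tilt of the set of fixed points and never iterate the operator.

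## 1 Introduction

An implicit network (El Ghaoui et al., 2021) maps an input $d\in\mathcal D$ to $P(x^\star_{T,d})$, where $P$ is a final layer and the state $x^\star_{T,d}\in\mathbb R^k$ solves

$$x^\star_{T,d}=T(x^\star_{T,d};d).$$

Deep equilibrium models (Bai et al., 2019) and optimization layers (Amos and Kolter, 2017) have this form. Training selects $T$ from a family $\mathcal T$. We take every $T$ to be a $\kappa$-contraction in $x$ and write $\gamma=1-\kappa$.

Fung and Berkels (2024) prove a generalization bound that holds across such architectures, provided $\mathcal T$ is a Lipschitz image of a finite-dimensional ball. Their bound scales with the square root of the number of parameters. For a single layer, however, one often knows a Gaussian complexity or an empirical covering number that stays small when the parameter count is huge or infinite. This suggests a question:

> Do the fixed points of a family of contractions inherit the statistical complexity of the family, and at what cost?

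The difficulty is that these measures describe the operators at states chosen in advance, while each network evaluates its operator at its own equilibrium.

The operators $T(x;d)=\kappa x+h(d)$ have fixed points $h(d)/\gamma$, so Gaussian complexity can grow by a factor $\gamma^{-1}$. The standard route to an upper bound is to unroll. One covers about $\gamma^{-1}$ successive layers, each to accuracy $\gamma r$, and obtains the factor $\gamma^{-3/2}$ up to logarithms.

### 1.1 Our Contribution

We determine the cost up to constants in three settings. All bounds are independent of the state dimension.

| Hypothesis on one layer | Unrolling, up to logarithms | Sharp order |
|---|---|---|
| Gaussian complexity $\mathcal G$ | $\gamma^{-3/2}\,\mathcal G$ | $\gamma^{-1}\,\mathcal G\log N$ |
| Entropy $pr^{-\alpha}$ | $\gamma^{-(1+\alpha)/2}\sqrt{p/N}$ | $\gamma^{-(2+\alpha)/4}\sqrt{p/N}$ |
| Entropy $pr^{-\alpha}$, gradient steps | $\gamma^{-(1+2\alpha)/4}\sqrt{p/N}$ | $\gamma^{-(2+3\alpha)/8}\sqrt{p/N}$ |

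In the last row, unrolling is granted an accelerated solver with $\gamma^{-1/2}$ steps.

The first row is our main result. Beyond the unavoidable amplification $\gamma^{-1}$, infinite depth costs one logarithm, and that logarithm is necessary. The other rows show that optimization-based networks have a strictly better worst case than general contractive networks with the same contraction factor and layer entropy.

## 2 Related Work

**Composite Function Classes.** Maurer (2014) proves a chain rule for Gaussian complexity, and Chu and Raginsky (2023) give a Bernoulli analogue. Maurer's rule requires an additional complexity of difference quotients. It also loses a universal constant per layer, so it diverges under iteration when $\kappa$ is near one. Layerwise covering as in Bartlett et al. (2017) gives the middle column of our table. Shamir (2026) obtains a width-free bound for feedforward networks under Frobenius and operator norm constraints. It has rate $N^{-1/4}$ up to logarithms and uses the coordinatewise structure of the layers.

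**Recurrent and Unrolled Networks.** Chen et al. (2020) compare the Rademacher complexities of unrolled gradient descent and its accelerated version on parameterized quadratics. Joshi et al. (2025) show that iterating a next-token predictor can multiply its VC dimension by the number of steps. Thus iteration can carry a real statistical cost.

**Implicit Networks.** Pabbaraju et al. (2021) treat monotone equilibrium networks, and Gao and Gao (2022) treat the kernel regime. The closest work is Fung and Berkels (2024). With $p$ parameters and the other constants fixed, their argument gives order $\sqrt{p\log(e/\gamma)/N}$. (Their printed logarithm tends to one as $N\to\infty$, because their Lemma 4 applies a one-input Lipschitz constant to $N$ stacked outputs. Restoring the factor $\sqrt N$ gives the form quoted here.) That bound is preferable to ours for a Lipschitz family with few parameters. We know of no earlier sharp bound in terms of the complexity of the operator class alone.

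**Techniques.** We rely on Talagrand's subgaussian comparison theorem. Our combination of tilts and Gaussian widths is similar in spirit to Eldan (2018). The energy we use for gradient steps is the Lyapunov function of accelerated gradient descent. Our hard examples place the chains from oracle lower bounds (Nesterov, 2004; Park and Ryu, 2022) on the branches of a tree.

## 3 Preliminaries

Let $S=\{(d_i,y_i)\}_{i=1}^N$ be an i.i.d. sample with inputs $D=(d_1,\dots,d_N)$. The expected and empirical losses are

$$\mathcal L(T)=\mathbb E\,\ell(P(x^\star_{T,d}),y),\qquad \hat{\mathcal L}(T)=\frac1N\sum_{i=1}^N\ell(P(x^\star_{T,d_i}),y_i).$$

All suprema are assumed measurable. The letters $C,c$ denote positive universal constants, and $C_\alpha,c_\alpha$ depend only on $\alpha$. Their values may change between occurrences.

We stack states as $X=(x_1,\dots,x_N)$ and use the inner product $\langle X,X'\rangle_N=\frac1N\sum_i\langle x_i,x_i'\rangle$. The remaining notation is as follows.

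| Symbol | Meaning |
|---|---|
| $T(X)$ | $(T(x_i;d_i))_{i\le N}$ |
| $\mathcal T(X)$ | $\{T(X):T\in\mathcal T\}$ |
| $X_T^\star$ | $(x^\star_{T,d_i})_{i\le N}$ |
| $\mathcal M$ | $\{X^\star_T:T\in\mathcal T\}$ |
| $F_T$ | the residual $I-T$ |
| $\mathcal X$ | a convex subset of $\mathbb R^k$ containing all fixed points |
| $\mathcal N(A,r)$ | least number of closed balls of radius $r$, in the normalized norm, that cover $A$ |

**Definition 1 (Gaussian Complexity).** The width of a subset $A$ of a Euclidean space is $w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, where $g$ is standard Gaussian for that inner product. The Gaussian complexity of one layer is

$$\mathcal G_D(\mathcal T)=\sup_{X\in\mathcal X^N}\mathbb E\sup_{T\in\mathcal T}\frac1N\sum_{i=1}^N\langle g_i,T(x_i;d_i)\rangle=\frac1{\sqrt N}\sup_{X\in\mathcal X^N}w(\mathcal T(X)),$$

where the $g_i\sim N(0,I_k)$ are independent. The supremum over states is outside the expectation.

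**Definition 2 (Subgaussian Vector).** A random vector $\xi$ is $s$-subgaussian if $\mathbb Ee^{\langle h,\xi\rangle}\le e^{s^2\|h\|^2/2}$ for all $h$. This forces $\mathbb E\xi=0$.

We use two known results.

**Theorem 1 (Talagrand, 1987; see van Handel, 2025, Theorem 1.1).** *There is a universal $C_0$ such that $\mathbb E\max_{a\in A}\langle a,\xi\rangle\le C_0\,s\,w(A)$ for every finite set $A$ and every $s$-subgaussian $\xi$.*

**Theorem 2 (Shalev-Shwartz and Ben-David, 2014, Theorem 26.5; Dudley's bound as in Srebro et al., 2010).** *Let $\mathcal A\subset\mathbb R^N$ be the set of loss vectors on $S$. Let $\mathcal R_S=\mathbb E_\epsilon\sup_{a\in\mathcal A}\frac1N\sum_i\epsilon_ia_i$, with independent uniform signs $\epsilon_i$. If the losses are bounded in absolute value by $C_\ell$, then with probability at least $1-\delta$, all $T\in\mathcal T$ satisfy*

$$\mathcal L(T)\le\hat{\mathcal L}(T)+2\mathcal R_S+4C_\ell\sqrt{2\log(4/\delta)/N}.$$

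*Moreover, for every $r_0\ge0$,*

$$\mathcal R_S\le4r_0+\frac{12}{\sqrt N}\int_{r_0}^\infty\sqrt{\log\mathcal N(\mathcal A,r)}\,dr.$$

## 4 Generalization of Implicit Networks

We list the assumptions, then the lemmas, then the bounds. Proofs appear in the appendix. The first two assumptions hold throughout.

**Assumption 1.** Each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz, $P$ is $L_P$-Lipschitz, and $|\ell(P(x^\star_{T,d}),y)|\le C_\ell$.

**Assumption 2.** For all $T\in\mathcal T$ and $d\in\mathcal D$, the map $T(\cdot;d):\mathbb R^k\to\mathbb R^k$ is $(1-\gamma)$-Lipschitz in the Euclidean norm, where $0<\gamma\le1$.

The next two are used only where stated.

**Assumption 3 (Polynomial Entropy).** All fixed points lie in the closed unit ball $\mathbb B$. There are $p\ge1$ and $\alpha\in(0,2)$ such that $\log\mathcal N(\mathcal T(X),r)\le pr^{-\alpha}$ for all $D$, all $X\in(2\mathbb B)^N$ and all $r>0$.

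**Assumption 4 (Gradient Steps).** Each operator has the form $T(x;d)=x-\nabla_xf_T(x;d)$ for some $f_T$ differentiable in $x$.

**Lemma 1 (Residual Inequalities).** *For all $x,d,T$,*

$$\langle F_T(x;d),x-x^\star_{T,d}\rangle\ge\max\Big\{\gamma\|x-x^\star_{T,d}\|^2,\ \tfrac12\|F_T(x;d)\|^2\Big\}.$$

*The same holds for stacked states.*

The following construction finds one state at which many operators can be compared.

**Definition 3 (Energy and Tilt).** An *energy* is a family of continuous coercive functions $\mathcal E_T\ge0$ on a Euclidean space such that

$$\|X_T^\star-X_{T'}^\star\|_N\le\sqrt{\mathcal E_T(u)}+\sqrt{\mathcal E_{T'}(u)}\qquad\text{for all }T,T',u.$$

Let $\mathcal S\subset\mathcal T$ be finite and nonempty. A *tilt of $\mathcal S$ at scale $s$* is a pair $(u,\nu)$, where $u$ maximizes

$$Z(u)=\sum_{T\in\mathcal S}e^{-\mathcal E_T(u)/(2s^2)}$$

and $\nu(T)=e^{-\mathcal E_T(u)/(2s^2)}/Z(u)$. A maximizer exists by coercivity.

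**Lemma 2 (Tilts Are Subgaussian).** *Let $(u,\nu)$ be a tilt at scale $s$, and let $H$ be a subspace. Suppose that vectors $a_T\in H$ satisfy*

$$\mathcal E_T(u+h)\le\mathcal E_T(u)+2\langle a_T,h\rangle+\Lambda\|h\|^2\qquad(h\in H,\ T\in\mathcal S).$$

*Then $a_T$ is $s\sqrt\Lambda$-subgaussian when $T\sim\nu$.*

**Lemma 3 (Counting by Tilts).** *Let $K,q>0$, and suppose $\mathcal E_T(u_0)\le R_0^2$ for some $u_0$ and all $T$. Suppose that for each $R\in(0,R_0]$ there is an $s$ with $R^2/(2s^2)\le KR^{-q}$ such that every tilt at scale $s$ satisfies $\mathbb E_\nu\mathcal E_T(u)\le R^2/8$. Then*

$$\log\mathcal N(\mathcal M,r)\le C_q(K+R_0^q)\,r^{-q}\qquad(r>0),$$

*and the centers may be taken in $\mathcal M$.*

**Lemma 4 (Localized Maximal Inequality).** *Let $(a,\xi)$ be a random pair with finite range and arbitrary dependence. Suppose $\xi$ is $s$-subgaussian and $a\in A$, where $\log\mathcal N(A,r)\le pr^{-\alpha}$ for all $r>0$ and $0<\alpha<2$. Then*

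$$\mathbb E\langle a,\xi\rangle_N\le C_\alpha s\sqrt p\,\big(\mathbb E\|a\|_N^2\big)^{(2-\alpha)/4}.$$

**Lemma 5 (Sudakov Inequality for Fixed Points).** *Let $w=\sqrt N\,\mathcal G_D(\mathcal T)$. Then $\operatorname{diam}\mathcal M\le\sqrt{2\pi}\,w/\gamma$, and*

$$r\sqrt{\log\mathcal N(\mathcal M,r)}\le Cw/\gamma\qquad(r>0).$$

**Lemma 6 (Entropy of Fixed Points).** *Under Assumption 3, $\log\mathcal N(\mathcal M,r)\le C_\alpha\,p\,\gamma^{-2\beta}r^{-\alpha}$ for all $r>0$, where*

$$\beta=\frac{2+\alpha}4\ \text{ in general},\qquad\beta=\frac{2+3\alpha}8\ \text{ under Assumption 4}.\tag{1}$$

These covering estimates give our two bounds.

**Theorem 3 (Generalization Bound).** *Under Assumptions 1 and 2,*

$$\mathcal R_S\le CL_\ell L_P\,\frac{\log(eN)}{1-\kappa}\,\mathcal G_D(\mathcal T).$$

*Hence, with probability at least $1-\delta$, all $T\in\mathcal T$ satisfy*

$$\mathcal L(T)\le\hat{\mathcal L}(T)+CL_\ell L_P\,\frac{\log(eN)}{1-\kappa}\,\mathcal G_D(\mathcal T)+4C_\ell\sqrt{\frac{2\log(4/\delta)}N}.$$

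**Theorem 4 (Generalization under Polynomial Entropy).** *Under Assumptions 1–3, with $\beta$ as in (1),*

$$\mathcal R_S\le C_\alpha L_\ell L_P\,(1-\kappa)^{-\beta}\sqrt{p/N}.$$

**Remark 1.** The proof of Theorem 3 uses contractivity only through the inequality $\langle F_T(x;d),x-x^\star_{T,d}\rangle\ge\gamma\|x-x^\star_{T,d}\|^2$ on $\mathcal X$. It therefore covers any family whose fixed points satisfy this one-point condition, even if the operators are expansive or discontinuous.

**Remark 2.** If $P$ is trained within a family $\mathcal P$ of $L_P$-Lipschitz maps, Theorem 3 holds with $L_P\mathcal G_D(\mathcal T)/\gamma$ replaced by $L_P\mathcal G_D(\mathcal T)/\gamma+\mathcal G_D(\mathcal P)$. To see this, cover $\mathcal M$ by Lemma 5, and then cover $\mathcal P(X)$ at each center $X$ by the classical Sudakov inequality. The entropy bounds add, as do the diameter bounds.

## 5 Example Architectures

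We bound $\mathcal G_D(\mathcal T)/\gamma$ for the three architectures of Fung and Berkels (2024). As in that paper, assume $\|d\|\le C_d$ and $\|x^\star_{T,d}\|\le C_{\rm out}$. Take $\mathcal X=C_{\rm out}\mathbb B$ and $C_z=(C_{\rm out}^2+C_d^2+1)^{1/2}$.

### 5.1 Single-Layer Contractive Implicit Network

Let $T(x;d)=\sigma(Wx+Ud+b)$, where $\sigma$ is a coordinatewise 1-Lipschitz map and $\|W\|_{\rm op}\le\kappa$. Write $\psi=[W\ U\ b]$, with rows $\psi_j$. Fix any reference matrix $\psi^0$, such as the initialization, and require

$$\sum_{j=1}^k\|\psi_j-\psi_j^0\|\le B.\tag{2}$$

**Lemma 7.** *This family satisfies $\displaystyle\frac{\mathcal G_D(\mathcal T)}\gamma\le\frac{CBC_z}{\gamma}\sqrt{\frac{\log(ek)}N}$.*

### 5.2 Monotone Equilibrium Network

Following Winston and Kolter (2020), let

$$T(x;d)=\sigma\big((1-\eta)x+\eta(Wx+Ud+b)\big).$$

Assume (2), $\langle(I-W)x,x\rangle\ge\mu\|x\|^2$ for all $x$, $\|I-W\|_{\rm op}\le L$, and $0<\eta\le\mu/L^2$.

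**Lemma 8.** *Assumption 2 holds with $\gamma=\eta\mu/2$, and $\displaystyle\frac{\mathcal G_D(\mathcal T)}\gamma\le\frac{CBC_z}{\mu}\sqrt{\frac{\log(ek)}N}$.*

The step size cancels, so a slow solver does not weaken the bound.

### 5.3 Gradient-Descent Based Network

Fix $A$, and let $\sigma$ be the identity or the ReLU. The identity gives the architecture of Fung and Berkels (2024). Gradient descent on $\frac12\|Ax-d\|^2+\frac12\|\sigma(Rx)\|^2$ has the operator

$$T(x;d)=x-\eta\big(A^\top(Ax-d)+R^\top\sigma(Rx)\big).$$

We allow all $R$ with $\|R\|_F\le B$ for which the objective is $\mu$-strongly convex and $\eta^{-1}$-smooth. The number of rows of $R$ is unrestricted.

**Lemma 9.** *Assumption 2 holds with $\gamma=\eta\mu$, and $\displaystyle\frac{\mathcal G_D(\mathcal T)}\gamma\le\frac{CB^2C_{\rm out}}{\mu}\sqrt{\frac kN}$.*

## 6 Tightness of the Bounds

Let $\operatorname{Gap}(\mathcal T)=\mathbb E\sup_T(\mathcal L(T)-\hat{\mathcal L}(T))$. Symmetrization gives $\operatorname{Gap}(\mathcal T)\le2\mathbb E\mathcal R_S$. In both results below, the labels are $\pm1$, the loss is $|t-y|$, and $P$ is scalar and 1-Lipschitz.

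**Theorem 5 (Theorem 3 Is Sharp).** *For every $N\ge4$ and $0<\gamma\le1/4$, there are a distribution and a finite family satisfying Assumptions 1 and 2, with $\mathcal X=\mathbb R^k$, such that*

$$\sup_D\frac{\mathcal G_D(\mathcal T)}\gamma\le\frac C{\sqrt N}\qquad\text{and}\qquad\operatorname{Gap}(\mathcal T)\ge\frac{\lfloor\log_4N\rfloor}{12\sqrt N}.$$

**Theorem 6 (Theorem 4 Is Sharp).** *Let $0<\alpha<2$, $0<\gamma\le1/32$ and $p\ge512/\alpha$. For each value of $\beta$ in (1), there are a distribution and a finite family satisfying the corresponding assumptions such that*

$$\operatorname{Gap}(\mathcal T)\ge c\,\gamma^{-\beta}\sqrt{p/N}\qquad\text{for all }N\ge p\gamma^{-2\beta}.$$

*These networks realize every sign pattern, with margin $1/4$, on at least $cp\gamma^{-2\beta}$ inputs.*

## 7 Conclusion

Fixed points inherit the Gaussian complexity of their operators, with optimal loss $\log N/(1-\kappa)$. Any Gaussian complexity bound for one layer thus yields a generalization bound for the implicit network. Under polynomial entropy, the optimal power of $1-\kappa$ is smaller, and it distinguishes gradient steps from general contractions.

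The examples in Section 6 use very large state spaces. They establish sharpness over all families and leave room for better bounds on particular architectures. Our proofs also rely on Euclidean geometry and do not address contractions in the $\ell_\infty$ norm.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Put $e=x-x^\star_{T,d}$ and $F=F_T(x;d)$. Then $e-F=T(x;d)-T(x^\star_{T,d};d)$, so $\|e-F\|\le\kappa\|e\|$. Hence

$$\langle F,e\rangle=\|e\|^2-\langle e-F,e\rangle\ge\gamma\|e\|^2.$$

Expanding $\|e-F\|^2\le\|e\|^2$ gives $2\langle F,e\rangle\ge\|F\|^2$. Averaging each inequality over the sample gives the stacked version. ∎

### A.2 Proof of Lemma 2

For $h\in H$, maximality of $u$ gives

$$1\ge\frac{Z(u-s^2h)}{Z(u)}=\mathbb E_\nu\exp\Big(\frac{\mathcal E_T(u)-\mathcal E_T(u-s^2h)}{2s^2}\Big)\ge\mathbb E_\nu\exp\Big(\langle a_T,h\rangle-\frac{\Lambda s^2\|h\|^2}2\Big).$$

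This is the claimed bound. ∎

### A.3 Proof of Lemma 3

**Step 1: halving the radius.** Let $\mathcal S$ be finite and nonempty. Suppose $\mathcal E_T(u')\le R^2\le R_0^2$ for all $T\in\mathcal S$ at a common point $u'$. Take a tilt $(u,\nu)$ at the scale supplied by the hypothesis. Then

$$Z(u)\ge Z(u')\ge|\mathcal S|\exp(-KR^{-q}).$$

Let $\mathcal S'=\{T\in\mathcal S:\mathcal E_T(u)\le R^2/4\}$. Markov's inequality gives $\nu(\mathcal S')\ge1/2$. Each summand of $Z$ is at most one, so $|\mathcal S'|\ge\nu(\mathcal S')Z(u)$. Since $\log2\le(R_0/R)^q$,

$$\log|\mathcal S|\le\log|\mathcal S'|+(K+R_0^q)R^{-q}.$$

**Step 2: counting.** Let $\mathcal S$ be a finite set whose stacked fixed points are pairwise more than $r$ apart. Apply Step 1 for $R=R_0,R_0/2,\dots$ as long as $R>r/2$.

The surviving operators have energy at most $r^2/4$ at a common point. By Definition 3, their fixed points are within $r$ of one another, so only one operator survives. Summing the geometric series gives

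$$\log|\mathcal S|\le\frac{(K+R_0^q)(r/2)^{-q}}{1-2^{-q}}.$$

A maximal such set yields an $r$-cover of $\mathcal M$. ∎

### A.4 Proof of Lemma 4

Let $\rho^2=\mathbb E\|a\|_N^2$. We may assume $\rho>0$. For $j\ge0$, set $r_j=2^{-j}\rho$ and $n_j=\mathcal N(A,r_j)$, and let $\pi_ja$ be a nearest point to $a$ in a minimal $r_j$-cover. Write

$$a=\sum_{j\ge0}b_j,\qquad b_0=\pi_0a,\qquad b_j=\pi_ja-\pi_{j-1}a.$$

Each $b_j$ takes at most $n_j^2$ values and satisfies $(\mathbb E\|b_j\|_N^2)^{1/2}\le3r_j$.

If $n_j=1$, then $b_j$ is constant and $\mathbb E\langle b_j,\xi\rangle_N=0$. Otherwise, use the fact that any $n$ unit vectors $v_l$ satisfy

$$\mathbb E\max_l\langle v_l,\xi\rangle_N^2\le Cs^2\log(2n),$$

which follows from a union bound on subgaussian tails. Apply it to the normalized nonzero values of $b_j$. Cauchy–Schwarz then gives

$$\mathbb E\langle b_j,\xi\rangle_N\le Cr_js\sqrt{\log n_j}\le Cs\sqrt p\,r_j^{1-\alpha/2}.$$

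Since $\alpha<2$, these terms sum to at most $C_\alpha s\sqrt p\,\rho^{1-\alpha/2}$. ∎

### A.5 Proof of Lemma 5

Assume $w<\infty$. A two-point set has width $w(\{a,b\})=\|a-b\|_N/\sqrt{2\pi}$. Lemma 1 at the state $X^\star_{T'}$ therefore gives

$$\gamma\|X^\star_{T'}-X^\star_T\|_N\le\|T'(X^\star_{T'})-T(X^\star_{T'})\|_N\le\sqrt{2\pi}\,w.$$

This proves the diameter bound and settles the case $w=0$.

Use the energy $\mathcal E_T(X)=\|X-X_T^\star\|_N^2$, and let $(X,\nu)$ be a tilt of $\mathcal S$ at scale $s$. By Lemma 2, $X-X_T^\star$ is $s$-subgaussian. In particular, $X=\mathbb E_\nu X_T^\star\in\mathcal X^N$. Lemma 1, this centering, and Theorem 1 give

$$\begin{aligned}\gamma\,\mathbb E_\nu\mathcal E_T(X)&\le\mathbb E_\nu\langle X-T(X),X-X_T^\star\rangle_N\\&=\mathbb E_\nu\langle T(X),X_T^\star-X\rangle_N\\&\le\mathbb E_\nu\max_{T'\in\mathcal S}\langle T'(X),X_T^\star-X\rangle_N\le C_0sw.\end{aligned}$$

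Choose $s=\gamma R^2/(8C_0w)$. Then Lemma 3 applies with $q=2$, $K=32C_0^2w^2/\gamma^2$, $R_0=\sqrt{2\pi}\,w/\gamma$ and any $u_0\in\mathcal M$. ∎

### A.6 Proof of Lemma 6

Step 1 treats general contractions. Steps 2–4 treat gradient steps.

**Step 1: general contractions.** Use the energy of Section A.5, with $u_0=0$ and $R_0=1$. For a tilt $(X,\nu)$, we have $X\in\mathbb B^N$. The residuals $F_T(X)$ lie in $X-\mathcal T(X)$, which obeys the entropy bound of Assumption 3. Set

$$\Delta=\mathbb E_\nu\langle F_T(X),X-X_T^\star\rangle_N.$$

Lemma 1 gives $\mathbb E_\nu\|F_T(X)\|_N^2\le2\Delta$, so Lemma 4 yields $\Delta\le C_\alpha s\sqrt p\,\Delta^{(2-\alpha)/4}$. Using Lemma 1 again,

$$\mathbb E_\nu\mathcal E_T(X)\le\Delta/\gamma\le C_\alpha\gamma^{-1}(s^2p)^{2/(2+\alpha)}.$$

This is at most $R^2/8$ for $s^2=c_\alpha p^{-1}(\gamma R^2)^{1+\alpha/2}$. Apply Lemma 3 with $q=\alpha$ and $K=C_\alpha p\gamma^{-1-\alpha/2}$.

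**Step 2: an energy for gradient steps.** The map $F_T=\nabla f_T$ is $\gamma$-strongly monotone and 2-Lipschitz. Define

$$\Phi_T(X)=\frac1N\sum_i\Big[f_T(x_i;d_i)-f_T(x^\star_{T,d_i};d_i)+\tfrac12\operatorname{dist}(x_i,\mathbb B)^2\Big].$$

For the norm $\|\cdot\|_N$, this function is $\gamma$-strongly convex and 3-smooth. Its minimum is zero and is attained at $X_T^\star$. Its gradient is $G_T(X)=F_T(X)+X-\Pi X$, where $\Pi$ projects each state onto $\mathbb B$.

Use the energy

$$\mathcal E_T(X,V)=\|V-X_T^\star\|_N^2+\frac2\gamma\Phi_T(X).$$

Since $\mathcal E_T(0,0)\le1+3/\gamma$, we may take $R_0=2/\sqrt\gamma$.

Let $((X,V),\nu)$ be a tilt at scale $s$. Apply Lemma 2 in the variable $V$ with $\Lambda=1$. Apply it also in the variable $X$, with $a_T=G_T(X)/\gamma$ and $\Lambda=3/\gamma$. We obtain

$$V-X_T^\star\ \text{ is $s$-subgaussian},\qquad G_T(X)\ \text{ is $s\sqrt{3\gamma}$-subgaussian}.\tag{3}$$

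In particular, both vectors have mean zero.

**Step 3: locating the tilt.** Suppose $t=\|x_i\|>1$, and write $F=F_T(x_i;d_i)$. Lemma 1 and $\|x^\star_{T,d_i}\|\le1$ give

$$\langle F,x_i\rangle\ge\tfrac12\|F\|^2-\|F\|\ge-\tfrac12.$$

Pairing the $i$th component of $\mathbb E_\nu G_T(X)=0$ with $x_i$ gives $t(t-1)\le1/2$. Hence $X\in(2\mathbb B)^N$. The set $\{G_T(X):T\in\mathcal T\}$ is a translate of $-\mathcal T(X)$, so Assumption 3 applies to it.

**Step 4: bounding the energy.** Let $\rho^2=\mathbb E_\nu\|G_T(X)\|_N^2$. Lemma 4 with $a=\xi=G_T(X)$ gives $\rho^2\le C_\alpha s\sqrt{\gamma p}\,\rho^{1-\alpha/2}$. Thus

$$\rho\le C_\alpha(s^2\gamma p)^{1/(2+\alpha)}.$$

Because $G_T(X)$ has mean zero,

$$\Delta:=\mathbb E_\nu\langle G_T(X),X-X_T^\star\rangle_N=\mathbb E_\nu\langle G_T(X),V-X_T^\star\rangle_N.$$

A second application of Lemma 4 and (3) gives

$$\Delta\le C_\alpha s\sqrt p\,\rho^{1-\alpha/2}\le C_\alpha\gamma^{-1/2}(s^2\gamma p)^{2/(2+\alpha)}.$$

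Convexity gives $\mathbb E_\nu\Phi_T(X)\le\Delta$. Since $V=\mathbb E_\nu X_T^\star$, strong convexity gives

$$\mathbb E_\nu\|V-X_T^\star\|_N^2\le\mathbb E_\nu\|X-X_T^\star\|_N^2\le\Delta/\gamma.$$

Therefore

$$\mathbb E_\nu\mathcal E_T(X,V)\le3\Delta/\gamma\le C_\alpha\gamma^{-3/2}(s^2\gamma p)^{2/(2+\alpha)}.$$

This is at most $R^2/8$ for $s^2=c_\alpha(\gamma p)^{-1}(\gamma^{3/2}R^2)^{1+\alpha/2}$. Apply Lemma 3 with $q=\alpha$ and $K=C_\alpha p\gamma^{-1/2-3\alpha/4}$. The term $R_0^\alpha\le4\gamma^{-\alpha/2}$ is absorbed into $K$. ∎

### A.7 Proof of Theorems 3 and 4

The map from stacked states to loss vectors is $L_\ell L_P$-Lipschitz. By Theorem 2,

$$\mathcal R_S\le L_\ell L_P\Big(4r_0+\frac{12}{\sqrt N}\int_{r_0}^\infty\sqrt{\log\mathcal N(\mathcal M,r)}\,dr\Big).$$

For Theorem 3, put $R_0=\sqrt{2\pi N}\,\mathcal G_D(\mathcal T)/\gamma$ and $r_0=R_0/\sqrt N$. By Lemma 5, the integrand is at most $CR_0/r$ and vanishes beyond $R_0$. The bracket is therefore at most $CR_0\log(eN)/\sqrt N$. The probability statement follows from the first part of Theorem 2.

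For Theorem 4, take $r_0=0$. The integrand vanishes beyond 1, and by Lemma 6 it is at most $C_\alpha\sqrt p\,\gamma^{-\beta}r^{-\alpha/2}$, which is integrable at zero. ∎

### A.8 Proof of Lemmas 7–9

We use Gaussian concentration, the Sudakov–Fernique inequality and Chevet's inequality (Vershynin, 2018).

**Lemma 7.** Put $z_i=(x_i,d_i,1)$ and

$$H_j(t)=\sup_{\|u\|\le t}\sum_ig_{ij}\big[\sigma(\langle\psi_j^0+u,z_i\rangle)-\sigma(\langle\psi_j^0,z_i\rangle)\big]\ge0.$$

Sudakov–Fernique gives $\mathbb EH_j(t)\le t\,\mathbb E\|\sum_ig_{ij}z_i\|\le tC_z\sqrt N$. Also, $H_j(t)$ is $tC_z\sqrt N$-Lipschitz in the Gaussian variables. Consider the $k^2$ pairs with $j\le k$ and $t\in\{B/k,2B/k,\dots,B\}$. Concentration gives

$$\mathbb E\max_{j,t}H_j(t)/t\le CC_z\sqrt{N\log(ek)}.$$

Round each $\|\psi_j-\psi_j^0\|$ up to a grid value $t_j$. Then $\sum_jt_j\le2B$, so $\sum_jH_j(t_j)\le2B\max_{j,t}H_j(t)/t$. The subtracted reference terms do not depend on $\psi$ and have mean zero. Taking expectations and dividing by $N$ proves the claim.

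**Lemma 8.** We have

$$\|I-\eta(I-W)\|_{\rm op}^2\le1-2\eta\mu+\eta^2L^2\le1-\eta\mu\le(1-\eta\mu/2)^2.$$

The operator is a single layer with weights $(1-\eta)[I\ 0\ 0]+\eta\psi$. Apply Lemma 7 with $\eta B$ in place of $B$.

**Lemma 9.** A gradient step of size $\eta$ on a $\mu$-strongly convex, $\eta^{-1}$-smooth function is $(1-\eta\mu)$-Lipschitz. Normalizing the rows of $R$ and using positive homogeneity gives

$$-\sum_i\langle g_i,R^\top\sigma(Rx_i)\rangle\le B^2\sup_{u,v\in\mathbb B}\sum_i\langle g_i,v\rangle\sigma(\langle u,x_i\rangle).$$

For the unnormalized inner product, the set $H=\{(\sigma(\langle u,x_i\rangle))_i:u\in\mathbb B\}$ has radius at most $C_{\rm out}\sqrt N$. By Sudakov–Fernique, its width obeys the same bound. Chevet's inequality bounds the expected supremum by

$$C\big(w(\mathbb B)\operatorname{rad}(H)+w(H)\big)\le CC_{\rm out}\sqrt{kN}.$$

Multiply by $\eta B^2/(N\gamma)$. ∎

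### A.9 Proof of Theorem 5

In this proof and the next, the labels are uniform signs independent of the inputs, and the network outputs $h_T(d)$ lie in $[-1,1]$. Since $|t-y|=1-ty$ in this range,

$$\operatorname{Gap}(\mathcal T)=\mathbb E\sup_T\frac1N\sum_iy_ih_T(d_i).\tag{4}$$

Suppose a set $I$ has probability $q\ge1/N$, and let $\Sigma_I=\sum_iy_i\mathbf 1\{d_i\in I\}$. Then $\mathbb E\Sigma_I^2=Nq$ and $\mathbb E\Sigma_I^4\le4(Nq)^2$. Hölder's inequality gives

$$\mathbb E|\Sigma_I|\ge\tfrac12\sqrt{Nq}.\tag{5}$$

**Step 1: the operators.** Let $J=\lfloor\log_4N\rfloor$, and let $d$ be uniform on $[0,1)$. A parameter is a tuple $\theta=(\theta_1,\dots,\theta_J)$, where $\theta_j:[0,1)\to\{\pm1\}$ is constant on each of $4^j$ equal intervals. Introduce one coordinate for each nonempty prefix $v=\theta_{\le j}$, and put

$$z_\theta=\sum_{j=1}^J2^{-j}e_{\theta_{\le j}},\qquad h_\theta(d)=\frac16\sum_{j=1}^J2^{-j}\theta_j(d).$$

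Let $\Pi$ be the projection onto the convex hull of the $z_\theta$. Set $\lambda_x(v)=2^{|v|}(\Pi x)_v$ and $\lambda_x(\emptyset)=1$. Under a suitable distribution on parameters, $\lambda_x(v)$ is the probability of the prefix $v$. Define

$$U_\theta(x)=\sum_{j=1}^J2^{-j}\lambda_x(\theta_{\le j-1})\,e_{\theta_{\le j}}.$$

The first coefficient is constant, and the others are halves of distinct coordinates of $\Pi x$. Hence $U_\theta$ is $\frac12$-Lipschitz. It fixes $z_\theta$.

If $\theta$ and $\theta'$ first differ at level $j$, then

$$\|z_\theta-z_{\theta'}\|\ge\sqrt2\,2^{-j},\qquad|h_\theta(d)-h_{\theta'}(d)|\le\tfrac23\,2^{-j}.$$

By McShane's extension theorem, $z_\theta\mapsto h_\theta(d)$ extends to a $\frac12$-Lipschitz function $\varphi_d$. Add one coordinate $t$ and set

$$T_\theta(x,t;d)=(1-4\gamma)(x,t)+4\gamma\big(U_\theta(x),\varphi_d(x)\big),\qquad P(x,t)=t.$$

The Lipschitz constant of $T_\theta$ is at most $1-4\gamma+4\gamma/\sqrt2\le1-\gamma$. Its fixed point is $(z_\theta,h_\theta(d))$.

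**Step 2: the gap.** In (4), the sign on each interval can be chosen separately. By (5),

$$\operatorname{Gap}(\mathcal T)\ge\frac1{6N}\sum_{j=1}^J2^{-j}\,4^j\cdot\tfrac12\sqrt{N4^{-j}}=\frac J{12\sqrt N}.$$

**Step 3: the complexity of one layer.** Fix any states $(x_i,t_i)$, and let $\lambda=\frac1N\sum_i\lambda_{x_i}$. Write $v^-$ for the parent of $v$. The Gaussian variable $N^{-1/2}\sum_ig_{i,v}\lambda_{x_i}(v^-)$ has variance at most $\lambda(v^-)$. Write it as $\sqrt{\lambda(v^-)}\,\zeta_v$, where $\zeta_v$ is centered Gaussian with variance at most one.

Only the term $4\gamma U_\theta$ depends on $\theta$. It therefore suffices to prove

$$\mathbb E\max_\theta\sum_{j=1}^J2^{-j}\sqrt{\lambda_{j-1}}\;\zeta_{\theta_{\le j}}\le C,\qquad\text{where }\lambda_j=\lambda(\theta_{\le j}).\tag{6}$$

For a prefix $v$ of length $j$, let

$$\pi(v)=2^{-j-1}\big(\lambda(v)+2^{-4^j}\lambda(v^-)\big).$$

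These weights sum to $2^{-j}$ on level $j$. Define

$$\Omega=\max_{v:\,\pi(v)>0}\Big(\zeta_v-\sqrt{2\log(1/\pi(v))}\Big)_+.$$

A union bound gives $\mathbb P(\Omega>t)\le e^{-t^2/2}$, so $\mathbb E\Omega\le2$.

Fix $\theta$, and call $j$ a *drop* if $\lambda_j<\lambda_{j-1}/2$. Terms of (6) with $\lambda_{j-1}=0$ vanish. For the others,

$$\log\frac1{\pi(\theta_{\le j})}\le j+2+\log\frac1{\lambda_{j-1}}+4^j\,\mathbf 1\{j\text{ is a drop}\}.$$

Since $\lambda\log(1/\lambda)\le1$, the $j$th term of (6) is at most

$$2^{-j}\big(\Omega+C\sqrt j\big)+\sqrt{2\lambda_{j-1}}\;\mathbf 1\{j\text{ is a drop}\}.$$

The sequence $\lambda_j$ is nonincreasing, so the values $\lambda_{j-1}$ at successive drops decrease by a factor of at least two. The sum over $j$ is thus at most $\Omega+C$ for every $\theta$. This proves (6). ∎

### A.10 Proof of Theorem 6

**Step 1: the tree.** The integers $Q,M\ge1$ are chosen below. Let $\theta\in(\{\pm1\}^M)^Q$. The input $d$ is uniform on $[Q]\times[M]$, and $\theta(d)$ denotes the corresponding sign.

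The state has one coordinate for each nonempty prefix $\theta_{\le j}$. For each full parameter $\theta$, it also has two *tails*, with coordinates $(\theta,\pm,j)$ for $j\le Q$. A pair $(\theta,d)$ determines the path

$$v_j=\theta_{\le j},\qquad v_{Q+j}=(\theta,\theta(d),j)\qquad(1\le j\le Q).$$

Let $a=(2Q)^{-1/2}$, with the conventions $x_{v_0}=a$ and $e_{v_0}=0$. Let $c_\tau$ denote clipping to $[-\tau,\tau]$.

**Step 2: general contractions.** Take $Q=\lfloor1/(4\gamma)\rfloor$ and $\tau=a$. Define

$$T_\theta(x;d)=\sum_{j=1}^{2Q}t_j,\qquad t_j=\kappa\,c_\tau(x_{v_{j-1}})\,e_{v_j}.$$

This is a $\kappa$-contraction. Its fixed point is $\sum_jz_je_{v_j}$, where $z_j=a\kappa^j\in[a/2,a]$.

**Step 3: gradient steps.** Take $Q=\lfloor(32\gamma)^{-1/2}\rfloor$ and $\tau=8\gamma Qa$. Let $H$ be the Huber function with $H'=c_\tau$, and define

$$f_\theta(x;d)=\frac\gamma2\|x\|^2+\frac14\sum_{j=1}^{2Q}H(x_{v_{j-1}}-x_{v_j}).$$

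This function is $\gamma$-strongly convex and $(1+\gamma)$-smooth. Hence $T_\theta=I-\nabla f_\theta$ has Lipschitz constant at most $\max\{1-\gamma,\gamma\}=\kappa$. Explicitly,

$$T_\theta(x;d)=\kappa x+\sum_{j=1}^{2Q}t_j,\qquad t_j=\tfrac14c_\tau(x_{v_{j-1}}-x_{v_j})\,(e_{v_j}-e_{v_{j-1}}).$$

Solve the recursion $z_{j-1}-z_j=4\gamma\sum_{l=j}^{2Q}z_l$ backward from $z_{2Q}>0$, and rescale so that $z_0=a$. The sequence is positive and decreasing, so each difference is at most $8\gamma Qa=\tau$. Clipping is therefore inactive, and substitution shows that $\nabla f_\theta$ vanishes at $\sum_jz_je_{v_j}$. Since $2Q\tau=16\gamma Q^2a\le a/2$, we again have $z_j\in[a/2,a]$.

**Step 4: the entropy of one layer.** In both constructions, the fixed points lie in $\mathbb B$, $\tau\le1$, and $T_\theta=T_0+\sum_jt_j$ with $T_0$ independent of $\theta$. The terms have three properties:

- For $j\le Q$, the term $t_j$ depends on $\theta$ only through $\theta_{\le j}$.
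- Each $t_j$ is supported on $\{v_{j-1},v_j\}$ and has norm at most $\tau$.
- For $j\ge2$, we have $\|t_j\|\le|x_{v_{j-1}}|+|x_{v_j}|$.

Fix $D$ and $X\in(2\mathbb B)^N$. Give each prefix the mass $m(v)=\frac1N\sum_ix_{i,v}^2$, and add to each leaf the corresponding mass of both its tails. The total mass is at most 4. Each coordinate meets at most two terms, so for $1\le j\le Q$,

$$\Big\|\sum_{l>j}t_l\Big\|_N^2\le8\sum_{l=j}^Qm(\theta_{\le l}).\tag{7}$$

Fix $r>0$, and process the nonempty prefixes in order of decreasing length. If the unclaimed mass in the subtree rooted at $v$ exceeds $r^2/32$, mark $v$ and claim that mass. At most $128/r^2$ prefixes are marked. Mark the empty prefix as well.

Given $\theta$, let $v=\theta_{\le j}$ be its longest marked prefix. If $j=Q$, then $v$ determines $T_\theta(X)$. Otherwise, none of $\theta_{\le j+1},\dots,\theta_{\le Q}$ had been claimed when $\theta_{\le j+1}$ was processed. That prefix was left unmarked, so their total mass is at most $r^2/32$. By (7),

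$$\Big\|T_\theta(X)-T_0(X)-\sum_{l\le j+1}t_l\Big\|_N\le r/2.$$

The approximant is determined by $v$ and one of its $2^M$ children. If $r\ge2\tau$, we can also drop $t_{j+1}$ and stay within distance $r$, so $v$ alone suffices. Using $\log(1+u)\le(2/\alpha)u^{\alpha/2}$, we get

$$\log\mathcal N(\mathcal T(X),r)\le\log\Big(1+\frac{128}{r^2}\Big)+M\,\mathbf 1\{r<2\tau\}\le\Big(\frac{256}\alpha+4M\tau^\alpha\Big)r^{-\alpha}.$$

Thus Assumption 3 holds with $M=\lfloor p\tau^{-\alpha}/8\rfloor$.

**Step 5: the gap.** In Step 2, $Q\tau^{-\alpha}=Q(2Q)^{\alpha/2}$. In Step 3, $Q\tau^{-\alpha}=Q^{1-\alpha/2}(\sqrt{32}\,\gamma)^{-\alpha}$. Substituting the respective values of $Q$ gives

$$cp\gamma^{-2\beta}\le QM\le p\gamma^{-2\beta}.$$

Let $x^+$ and $x^-$ be the restrictions of $x$ to all positive and all negative tails. Set

$$P(x)=\frac{\|x^+\|-\|x^-\|}{\sqrt2}.$$

This map is 1-Lipschitz. Since $z_j\in[a/2,a]$, the network outputs $b\,\theta(d)$ for a constant $b\in[1/4,1/2]$. All sign patterns on the $QM$ inputs are therefore realized with margin $1/4$. For $N\ge QM$, equations (4) and (5) give

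$$\operatorname{Gap}(\mathcal T)\ge\frac b2\sqrt{\frac{QM}N}\ge c\,\gamma^{-\beta}\sqrt{\frac pN}.$$

This completes the proof. ∎
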